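# The Cost of No Regret in Elastic Caching: A Sharp Budget Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** An elastic caching network leases storage at changing prices, under a budget for the whole horizon. Its natural benchmark is the best static configuration that this budget can pay for. That benchmark cannot be learned within the budget, so optimistic elastic caching has been analyzed against a weaker one. We ask how much extra money it takes to learn it, and how the answer depends on the recommender system. For $J$ caches with prices in $[1,\theta]$, the threshold is
$$\lambda^\star=\frac{J\theta}{\theta-1}\ln\Big(1+\frac{\theta-1}{J}\Big)$$
times the budget, on every bipartite topology. If at most $L$ recommendations are wrong, the minimax regret is $\Theta(L)$ below the threshold, $\Theta(\ln^{3/2}L)$ at the threshold, and $\Theta(\ln L)$ above it. No fixed budget factor yields the usual $\sqrt L$ rate. We also determine the trade-off between spending and regret near the threshold, including its leading constant. When overspending is forbidden, the optimal competitive ratio is exactly $\lambda^\star$.

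## 1 Introduction

### 1.1 Motivation and Background

Online learning gives caches of fixed size regret of order $\sqrt T$ over $T$ arbitrary requests [2], [3]. Mhaisen, Iosifidis and Leith [1] observed that a recommender system predicts these requests. Their optimistic policy replaces $T$ with the number $L$ of wrong recommendations, and this square-root dependence on the prediction error is optimal [4].

The same paper treats *elastic* networks, where storage is leased at prices announced just before each decision. It formulates a benchmark problem $\mathbb P_2$, in which a static configuration must respect the total budget. Because of the impossibility result of [5], its guarantee is then proved against configurations that are affordable in *every slot*. The difference is substantial: one expensive slot can shrink the second benchmark's cache by the full ratio between the largest and smallest price.

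Later work on long-term constraints follows two routes. The first keeps a benchmark that spends evenly, in every slot [6] or approximately [7], [8]. The second keeps the total-budget benchmark and accepts a multiplicative loss. For adversarial bandits with knapsacks, that loss is logarithmic in $T$ [9], [10], or equal to the largest per-slot cost divided by the per-slot budget [11]. Better ratios are known when rewards and costs are both nearly stationary [12]. Sarkar, Mukhopadhyay and Sinha [13] obtain $O(\sqrt T)$ regret by overspending by a factor $O(\log T)$.

These results cover more general problems than ours. For caching with prices in $[1,\theta]$, they give a factor $\theta$ together with regret of order $\sqrt T$. This leaves a question open: *what is the smallest budget with which a policy can match $\mathbb P_2$, and what regret do untrusted recommendations then allow?*

### 1.2 Methodology and Contributions

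Our policy leases what the benchmark could still afford if all future prices were minimal. Every expensive slot reduces this amount, and so retroactively reduces the benchmark's past utility. A feedback rule converts that reduction into savings. The recommendations limit the total gradient from which the policy must learn, which removes $T$ from the bounds.

The contributions are the following.

- We find the exact threshold $\lambda^\star$ and the minimax regret below, at and above it. For one cache, $\lambda^\star$ grows like $\ln\theta$.
- We show that the smallest budget factor allowing regret $R$ is
$$\lambda^\star-\frac{\kappa+o(1)}{\ln(L/R)}+\Theta\Big(\frac{\ln^2L}{R^2}\Big),\qquad \kappa=\Big(1-\frac1\theta\Big)(\lambda^\star)^2,$$
for $\ln L\ll R\ll L$. The exponent $3/2$ comes from balancing the last two terms.
- We show that $\lambda^\star$ is the optimal competitive ratio under a hard budget.

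Several ingredients are borrowed. Our weight update is Prod [15] with confidences [16], mixed over learning rates as in [17]. Granting the online policy extra resources goes back to [18]. The lower bounds build on the spend-or-save dilemma of [5], [9] and the balls-into-bins argument of [3]. Logarithmic ratios against a ratio of two sums also appear in volume-weighted trading [14]. To our knowledge, the threshold, the feedback rule and the behavior near the threshold are new.

**Paper Organization.** Sec. 2 states the problem. Sec. 3 presents the policy, and Sec. 4 tunes it near the threshold. Sec. 5 proves the lower bounds, Sec. 6 derives the three regimes, and Sec. 7 concludes.

## 2 System Model and Problem Statement

### 2.1 Model Preliminaries

**Notation.** We write $a_{1:t}=\sum_{\tau\le t}a_\tau$ and $(a)_+=\max\{a,0\}$. The components of a vector $a_t$ are $a_e^t$. Unless stated otherwise, constants, including those in $O(\cdot)$, depend only on the parameters $J,\theta,b$ below.

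**Network.** There are $N$ files, a set of user locations and $J$ caches. We set $\ell_{ij}=1$ if location $i$ reaches cache $j$, and $\ell_{ij}=0$ otherwise. Every cache is reached from some location. A configuration $y\in\mathcal Y$ stores a portion $y_{nj}\in[0,1]$ of file $n$ at cache $j$, with $\sum_ny_{nj}\le C_j$. We call $e=(n,j)$ a *pair*. A vector indexed by caches is extended to pairs by $a_{(n,j)}=a_j$.

**Requests and Routing.** In slot $t\le T$, location $i_t$ requests file $n_t$. The utilities $w_{nij}\in[0,1]$ are known. With $w_j^t=w_{n_ti_tj}\ell_{i_tj}$, optimal routing yields
$$f_t(y)=\max\Big\{\sum_jw_j^tz_j:\ 0\le z_j\le y_{n_tj},\ \sum_jz_j\le1\Big\}.$$
This function is concave on all $y\ge0$. Clipping entries at $1$ does not change it, so we allow a policy to name entries larger than $1$.

**Prices.** A unit of storage at cache $j$ costs $s_j^t\in[1,\theta]$ in slot $t$, where $\theta>1$. The budget is $B=bT$. We assume $b\ge\theta$, so one file is always affordable. We also assume $C_j\ge2b+1$, so the system is limited by money and not by the leasable space.

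**Recommendations.** As in [1], the policy sees $s_t$ and a predicted request $(\tilde n_t,\tilde i_t)$ before choosing $y_t$. The recommendation is *wrong* if it differs from $(n_t,i_t)$. Let $\tilde y_t$ store only file $\tilde n_t$, at a cache that is best for the predicted request. When the recommendation is right, $\tilde y_t$ maximizes $f_t$.

### 2.2 Problem Statement

**Benchmark.** Let $y^\star$ solve
$$\mathbb P_2:\qquad\max_{y\in\mathcal Y}\ \sum_{t=1}^Tf_t(y)\quad\text{s.t.}\quad\sum_{t=1}^T\langle s_t,y\rangle\le B.$$
The regret and the spending of a policy are
$$R_T=\sum_{t=1}^T\big(f_t(y^\star)-f_t(y_t)\big),\qquad S_T=\sum_{t=1}^T\langle s_t,y_t\rangle.$$

**Achievability.** Fix $2\le L\le T$ and $N\ge L$. An *$L$-instance* is any choice of utilities, prices, recommendations and requests with at most $L$ wrong recommendations. Taking $L=T$ assumes nothing about the recommender.

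We call $(\lambda,R)$ *achievable* if some policy has $S_T\le\lambda B$ and $R_T\le R$ on every $L$-instance. It suffices to consider deterministic policies. Replacing a randomized policy with its mean preserves the expected spending and, by concavity, does not lower the expected utility.

We will use the constants
$$U=1+\frac{\theta-1}{J},\qquad D=J\ln U,\qquad\vartheta=\frac{\theta}{\theta-1},\qquad\lambda^\star=\vartheta D,\qquad\kappa=\lambda^\star D.$$

## 3 Optimistic Caching above the Threshold

Define the *floor prices*
$$u_j^t=1+\frac1T\sum_{\tau\le t}(s_j^\tau-1)\in[1,\theta].$$
This is the average price of cache $j$ if all prices after slot $t$ equal $1$. It is nondecreasing in $t$, and the constraint of $\mathbb P_2$ reads $\langle u_T,y\rangle\le b$.

**Supergradients.** By linear programming duality,
$$f_t(y)=\min_{h\ge0}\Big\{h+\sum_j(w_j^t-h)_+\,y_{n_tj}\Big\}.$$
Let $h_t$ attain the minimum at $y_t$. The vector $c_t$ with entries $(w_j^t-h_t)_+$ on the pairs $(n_t,j)$, and zero elsewhere, is a supergradient at $y_t$. It has at most $J$ nonzero entries, all in $[0,1]$. When the recommendation is right, $\langle c_t,\tilde y_t\rangle=\|c_t\|_\infty$.

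**Weights.** The policy keeps a set of *active* pairs. It uses the rates $\eta_k=2^{-k}/(4\theta^2)$ for $1\le k\le\lceil\log_2(5\theta^2T)\rceil$. When a pair $e$ is activated, it receives weights $W_{ek}=2^{-k}$. Put $\omega_e=\sum_k\eta_kW_{ek}$ for active pairs and $\omega_e=0$ for the others, and let
$$p_t=\omega/\langle u_t,\omega\rangle.\tag{1}$$
Thus $\langle u_t,p_t\rangle=1$ and $\|p_t\|_1\le1$. After the request, the policy computes
$$r_t=\langle c_t,p_t\rangle,\qquad d_t=\langle u_t-u_{t-1},p_t\rangle,\qquad P_t=(1-d_t)P_{t-1}+r_t,\tag{2}$$
and updates the active weights by
$$W_{ek}\leftarrow W_{ek}(1+\eta_k\xi_e^t),\qquad\xi_e^t=c_e^t-u_e^tP_t+u_e^{t-1}P_{t-1}.\tag{3}$$
Write $A_t=P_0+r_{1:t}$. Note that $0\le r_t\le\|c_t\|_\infty$, $0\le d_t<\min\{1,\theta/T\}$ and $0<P_t\le A_t$.

> **Algorithm 1: Floor-Price Caching**
>
> **Input:** $\gamma\in(0,1]$, $P_0\in[1,T]$, and a rule choosing $\alpha_t\in(0,2]$ from the past.
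>
> Set the credit $\chi=0$ and activate one arbitrary pair. In each slot, observe $s_t$ and $\tilde y_t$.
>
> - **Trusting slot ($\chi\ge1$).** Use $y_t=\tilde y_t$. Subtract $1$ from $\chi$ if the recommendation is wrong. Set $c_t=p_t=0$, so that $r_t=d_t=0$ and $P_t=P_{t-1}$. Leave the weights unchanged.
> - **Learning slot ($\chi<1$).** Use $y_t=b\alpha_tp_t+\gamma\tilde y_t$, with $p_t$ from (1). Compute $c_t$ and add $\gamma\langle c_t,\tilde y_t\rangle$ to $\chi$. Apply (2) and (3). Then activate every inactive pair with $c_e^{1:t}\ge1$.

The decisions are feasible because $\|y_t\|_1\le2b+1$.

> **Theorem 1.** Fix $\lambda>\lambda^\star$. Algorithm 1, with parameters that do not depend on $L$, ensures $S_T\le\lambda B$ on every instance and $R_T=O(\ln L)$ on every $L$-instance. Here the constant also depends on $\lambda$.

The proof uses three lemmas, which hold for all admissible parameters. The first isolates the role of the recommendations.

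**Lemma 1.** On every $L$-instance,
$$Q:=\sum_t\|c_t\|_\infty\le\frac{4L}{\gamma}\qquad\text{and}\qquad R_T\le\langle c_{1:T},y^\star\rangle-b\sum_t\alpha_tr_t.$$

*Proof.* Let $L'$ count the wrong recommendations in trusting slots. The credit stays in $[0,2)$, and its final value is $\chi=\gamma\sum_t\langle c_t,\tilde y_t\rangle-L'$. Hence the slots with right recommendations contribute at most $(L+2)/\gamma$ to $Q$. The other slots contribute at most $L$.

Trusting slots contribute at most $L'$ to the regret. A learning slot contributes at most $\langle c_t,y^\star-y_t\rangle$. Summing gives $R_T\le\langle c_{1:T},y^\star\rangle-b\sum_t\alpha_tr_t-\chi$. ∎

**Lemma 2.** Let $H=\ln(P_0+4L/\gamma)$. There is a constant $K_*\ge1$ such that, on every $L$-instance,
$$\frac{R_T}{b}\le P_0+K_*\big(\sqrt{HA_T}+H\big)+\sum_t\big((1-\alpha_t)r_t-P_{t-1}d_t\big).$$

*Proof.* In a learning slot, $\langle p_t,\xi_t\rangle=r_t-P_t+(1-d_t)P_{t-1}=0$. Therefore (3) preserves the total weight. At most $1+JQ$ pairs are activated, and each brings weight at most $1$. So the total weight never exceeds $1+JQ$.

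Substituting (2) into (3) and using $P_{t-1}\le2T$ gives
$$|\xi_e^t|\le c_e^t+\theta r_t+\theta^2P_{t-1}/T\le4\theta^2.$$
Thus $|\eta_k\xi_e^t|\le1/2$, and the weights stay positive.

Fix a pair $e$ that is activated. Let $G=c_e^{1:T}$ and $Y=G+2\theta^2A_T$. Let $Z$ be the sum of $\xi_e^t$ over the slots in which the weights of $e$ are updated. Over those slots, $\sum(\xi_e^t)^2\le4\theta^2Y$. Since $\ln(1+x)\ge x-x^2$ for $|x|\le1/2$, the bound $W_{ek}\le1+JQ$ yields
$$Z\le4\theta^22^k\big(\ln(1+JQ)+k\big)+2^{-k}Y.$$
Take the smallest $k\ge1$ with $4^k\ge Y/H$. This rate is available because $Y\le5\theta^2T$. Lemma 1 gives $Q,G,A_T\le e^H$, so $k$ and $\ln(1+JQ)$ are $O(H)$. Hence $Z=O(\sqrt{HY}+H)$.

The pair collects gradient less than $2$ before its first update. In trusting slots, $u_e^tP_t-u_e^{t-1}P_{t-1}\ge0$. Telescoping therefore gives $Z\ge G-2-u_e^TP_T$, and so
$$G\le u_e^TP_T+O\big(\sqrt{H(G+A_T)}+H\big).$$
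This first implies $G=O(A_T+H)$, and then
$$c_e^{1:T}/u_e^T\le P_T+K_*\big(\sqrt{HA_T}+H\big).\tag{4}$$
A pair that is never activated has $c_e^{1:T}<1$, so it also satisfies (4).

Since $\langle u_T,y^\star\rangle\le b$, the value $\langle c_{1:T},y^\star\rangle$ is at most $b$ times the right side of (4). Now apply Lemma 1 and $P_T=P_0+\sum_t(r_t-P_{t-1}d_t)$. ∎

**Lemma 3.** Suppose $\alpha_t\le\alpha_+$ for all $t$, where $\alpha_+\in[1,2]$. For every $\alpha_-\in[\alpha_+/U,\alpha_+]$,
$$\frac{S_T}{B}\le\alpha_-\lambda^\star+\gamma+\vartheta\sum_t(\alpha_t-\alpha_-)d_t+O\big((\alpha_+-\alpha_-)^2\big).$$

*Proof.* Every price splits as $s=\frac{\theta-s}{\theta-1}+\vartheta(s-1)$. In learning slots put $l_t=\frac1T\sum_ep_e^t\frac{\theta-s_e^t}{\theta-1}$, so that $\langle s_t,p_t\rangle/T=l_t+\vartheta d_t$. In trusting slots put $l_t=1/T$. Since $\langle s_t,\tilde y_t\rangle\le b$,
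$$S_T/B\le\gamma+\alpha_+l_{1:T}+\vartheta\sum_t\alpha_td_t.\tag{5}$$

Let $a=\alpha_+/\alpha_-$ and $V=U/a\in[1,U]$. For $u\ge1$ and $s\in[1,\theta]$, we claim that
$$\frac1u\Big(a\,\frac{\theta-s}{\theta-1}+\vartheta(s-1)\Big)\le\frac\theta V+\vartheta(s-1)\Big(\frac1u-\frac1V\Big)_+.$$
Both sides are affine in $s$. At $s=1$ the claim follows from $a\le\theta/V$, and at $s=\theta$ it is immediate.

Average this inequality over pairs with the weights $u_e^tp_e^t$, which sum to one. Bound the average of the last term by its sum over caches. This gives
$$al_t+\vartheta d_t\le\frac{\theta}{VT}+\vartheta\sum_j(u_j^t-u_j^{t-1})\Big(\frac1{u_j^t}-\frac1V\Big)_+,$$
which also holds in trusting slots. Summing over $t$ and comparing with an integral,
$$al_{1:T}+\vartheta d_{1:T}\le\Psi(V):=\frac\theta V+J\vartheta\int_1^V\Big(\frac1u-\frac1V\Big)du.$$
Direct calculation gives $\Psi(U)=\lambda^\star$ and $\Psi'(V)=(J\vartheta(V-1)-\theta)/V^2$, so $\Psi'(U)=0$. Therefore $\Psi(V)=\lambda^\star+O((a-1)^2)$. Multiply by $\alpha_-$ and substitute into (5). ∎

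*Proof of Theorem 1.* Take $P_0=1$, $\gamma=\min\{1,(\lambda-\lambda^\star)/2\}$ and $\alpha_t=\alpha:=\min\{2,(1+\lambda/\lambda^\star)/2\}$. Lemma 3 with $\alpha_-=\alpha_+=\alpha$ gives $S_T/B\le\alpha\lambda^\star+\gamma\le\lambda$. Lemma 2 gives
$$R_T/b\le1+K_*\big(\sqrt{HA_T}+H\big)-(\alpha-1)(A_T-1)=O\big(H/(\alpha-1)\big).\qquad∎$$

**Discussion.** The policy needs no projection and keeps weights for only $O(L/\gamma)$ pairs. Its guarantees do not involve the library size or the topology. The last proof discarded the negative terms $-P_{t-1}d_t$, which measure the utility that the benchmark loses as floor prices rise. We use them next.

## 4 Caching near the Threshold

Fix a target regret $R$, and let $\Lambda=\ln(L/R)$. We run Algorithm 1 with $P_0=R$ and $\gamma=\Lambda^{-2}$. With $H$ and $K_*$ from Lemma 2, set
$$\mu=\frac D\Lambda,\qquad\nu_t=\begin{cases}K_*\sqrt{H/A_{t-1}}&\text{if }A_{t-1}\ge R^2/H,\\0&\text{otherwise.}\end{cases}$$
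The multipliers are driven by a utility reserve $\sigma_t$, starting from $\sigma_0=2\mu P_0/\Lambda$:
$$\epsilon_t=\frac{\Lambda\sigma_{t-1}}{P_{t-1}},\qquad\alpha_t=1-\epsilon_t,\qquad\sigma_t=\min\Big\{\frac{2\mu P_t}{\Lambda},\ \sigma_{t-1}+P_{t-1}d_t-(\epsilon_t+\nu_t)r_t\Big\}.\tag{6}$$
Rising floor prices fill the reserve. It pays $\epsilon_tr_t$ for leasing less, and $\nu_tr_t$ for learning.

> **Theorem 2.** There are constants $K_0,K_1$ such that, whenever $K_0\ln L\le R\le L/K_0$, the pair $(\lambda,R)$ is achievable with
> $$\lambda=\lambda^\star-\frac\kappa\Lambda+K_1\Big(\frac{\ln^2L}{R^2}+\frac{\ln\Lambda}{\Lambda^2}\Big).$$

*Proof.* It suffices to prove this spending bound with regret $O(R)$. Indeed, dividing $R$ by a constant changes $\kappa/\Lambda$ by only $O(\Lambda^{-2})$.

We have $H=\Theta(\ln L)$ and $\nu_t\le\bar\nu:=K_*H/R$. A large $K_0$ makes $\mu$, $\bar\nu$, $1/\Lambda$ and $\Lambda/R$ as small as needed. Also $T\ge L\ge e^\Lambda$.

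*Step 1: stability.* Put $\rho_t=r_t/P_{t-1}$ and $q_t=P_t/P_{t-1}=1-d_t+\rho_t$. By induction on (2),
$$P_t\ge(1-\theta/T)^tA_t\ge e^{-2\theta}A_t.\tag{7}$$
Hence $\rho_t\le e^{2\theta}/R\le1/\Lambda$ and $|q_t-1|\le1/\Lambda$.

The second argument of the minimum in (6) equals
$$P_{t-1}d_t+(1-\Lambda\rho_t)\,\sigma_{t-1}+\Lambda\rho_t\Big(-\frac{\nu_tP_{t-1}}{\Lambda}\Big).$$
The last two terms form a convex combination. By induction,
$$\Lambda\sigma_t\ge-\max_{\tau\le t}\nu_\tau P_{\tau-1}\ge-\min\big\{\bar\nu A_t,\ K_*\sqrt{HA_t}\big\}.\tag{8}$$
Together with (6) and (7), this gives $-e^{2\theta}\bar\nu\le\epsilon_t\le2\mu$. In particular, $|\epsilon_t|<1$ and the multipliers are admissible.

*Step 2: regret.* Summing (6) gives
$$\sum_t(\epsilon_tr_t-P_{t-1}d_t)\le\sigma_0-\sigma_T-\sum_t\nu_tr_t.$$
The sequence $A_t$ starts at $R\le R^2/H$ and has increments $r_t\le1$. Comparison with $\int A^{-1/2}dA$ therefore yields
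$$\sum_t\nu_tr_t\ge2K_*\sqrt{HA_T}-2K_*\sqrt{R^2+H}.$$
Moreover, $\sigma_0\le R$, and $-\sigma_T\le K_*\sqrt{HA_T}$ by (8). When these bounds are substituted into Lemma 2, the terms in $\sqrt{HA_T}$ cancel. Thus $R_T=O(R)$.

*Step 3: missed savings.* Let $v_t=2\mu-\epsilon_t\ge0$, so that $v_1=0$. We will bound $\sum_tv_td_t$. Rewriting (6) gives $v_{t+1}=(v_t-\Delta_t)_+$, where
$$\Delta_t=\frac{(\Lambda+\epsilon_t)d_t-\big((\Lambda+1)\epsilon_t+\Lambda\nu_t\big)\rho_t}{q_t}.$$
Squaring and telescoping,
$$\sum_tv_t\Delta_t\le\frac12\sum_t\Delta_t^2.\tag{9}$$
The numbers $v_t$ and $\epsilon_t+\nu_t$ have sum $2\mu+\nu_t$, so their product is at most $(\mu+\nu_t/2)^2$. Hence
$$q_tv_t\Delta_t\ge(\Lambda-1)v_td_t-(\Lambda+1)\rho_t(\mu+\nu_t/2)^2.$$
Combining this with (9) and $|q_t-1|\le1/\Lambda$,
$$\sum_tv_td_t\le\Big(1+O\Big(\frac1\Lambda\Big)\Big)\sum_t\rho_t\Big(\mu+\frac{\nu_t}2\Big)^2+O(\Lambda)\sum_t\big(d_t^2+(\mu+\bar\nu)^2\rho_t^2\big).\tag{10}$$

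We estimate these sums in turn. First, $\sum_td_t^2=O(1/T)$. Next, (7), $A_t\le2A_{t-1}$ and comparison with integrals give
$$\sum_t\rho_t^2=O\Big(\int_R^\infty\frac{dA}{A^2}\Big)=O\Big(\frac1R\Big),\qquad\sum_t\rho_t\nu_t=O\Big(\sqrt H\int_{R^2/H}^\infty\frac{dA}{A^{3/2}}\Big)=O(\bar\nu).$$
In particular, $\sum_t\rho_t\nu_t^2=O(\bar\nu^2)$. Finally, $\ln q_t\ge\rho_t-d_t-(\rho_t-d_t)^2$, and $P_T\le R+4L\Lambda^2$ by Lemma 1. So
$$\sum_t\rho_t\le\ln(P_T/P_0)+O(1)\le\Lambda+O(\ln\Lambda).$$
Substituting into (10),
$$\sum_tv_td_t\le\mu^2\Lambda+O\big(\bar\nu^2+\Lambda^{-2}\ln\Lambda\big).$$

*Step 4: spending.* Apply Lemma 3 with $\alpha_-=1-2\mu$ and $\alpha_+=1+e^{2\theta}\bar\nu$. Then $\alpha_t-\alpha_-=v_t$, and
$$S_T/B\le\lambda^\star-2\mu\lambda^\star+\vartheta\mu^2\Lambda+O\big(\bar\nu^2+\Lambda^{-2}\ln\Lambda\big).$$
Since $\mu=D/\Lambda$ and $\lambda^\star=\vartheta D$, the two middle terms add up to $-\kappa/\Lambda$. ∎

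**Discussion.** This tuning uses the bound $L$, but remains safe if the bound is false. Step 1 does not rely on it, so Lemma 3 still gives $S_T/B\le\lambda^\star+O(\bar\nu+\Lambda^{-2})$. Lemma 2, applied with $T$ in place of $L$, still gives regret $O(R+\sqrt{T\ln T})$.

## 5 Lower Bounds

> **Theorem 3.**
>
> (a) There are constants $K_0,K_2,K_3>0$ such that, whenever $K_0\ln L\le R\le L/K_0$, every achievable pair $(\lambda,R)$ satisfies
> $$\lambda\ge\lambda^\star-\frac\kappa\Lambda+K_2\frac{\ln^2L}{R^2}-K_3\frac{\ln\Lambda}{\Lambda^2},\qquad\Lambda=\ln(L/R).$$
>
> (b) For each fixed $\lambda\ge1$, every achievable pair has $R=\Omega(\ln L)$ as $L\to\infty$.

**Files.** Let $m=\lceil b\rceil$ and $M=\lceil\sqrt L\rceil$. For large $L$, the library contains the following disjoint groups.

- For each cache $j$, a class $\mathcal N_j$ of $m$ files has utility $1$ from cache $j$ and $0$ from the other caches.
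- A class $\mathcal N_0$ of $M$ files has utility $1$ from cache $1$ and $0$ from the others.
- One *idle* file has utility $0$ everywhere.

The recommender always predicts the idle file at a fixed location, and this request is made unless we specify another. Any other request is called *real*, and comes from a location that reaches the relevant cache. The wrong recommendations are then exactly the real requests.

**Prices.** Take $J$ consecutive blocks of $T_0=\lfloor T/J\rfloor$ slots. Cache $j$ has price $\theta$ during block $j$, and all other prices are $1$.

To *stop* means to abandon this schedule and use only unit prices and idle requests from then on. If the adversary stops after the $t$-th slot of block $j$, the benchmark can afford
$$k_t=\frac{b}{1+(\theta-1)t/T}$$
units of storage at cache $j$. Leasing this amount throughout all the blocks costs
$$J\sum_{t=1}^{T_0}\theta k_t=\lambda^\star B-O(1).\tag{11}$$

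The first lemma forces a policy to lease nearly this much. The parameter $\varphi$ equals $1$ except in Sec. 6.

**Lemma 4.** Let $\varphi\in(0,1]$, $\varepsilon\in(0,1)$ and $R\ge1$. Suppose a policy collects at least $\varphi\sum_tf_t(y^\star)-R$ on every $L$-instance. Consider a history of $t_0\le T_0$ slots of the price schedule, with $n_0$ real requests, on which the policy collects $\Gamma$. Put
$$F=(R+\Gamma)\Big(\frac{3\theta}{\varphi\varepsilon}\Big)^Je^{D/\varepsilon}.$$
If $n_0+F+1\le L$, this history extends to an $L$-instance with at most $F$ further real requests. In every later idle slot of the blocks, the policy pays more than $(1-\varepsilon)\varphi\theta k_t$, where $t$ is the position of the slot in its block.

*Proof.* The adversary uses the following rule in slot $t$ of block $j$. If the policy leases at most $(1-\varepsilon)\varphi k_t$ at cache $j$, request the file of $\mathcal N_j$ that is least stored there. Otherwise stay idle. It remains to count the requests.

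We use induction on the slots. If the rule has issued at most $F$ requests before the current slot, stopping after this slot gives an $L$-instance. The policy's guarantee then applies.

Let $\Gamma'$ be $\Gamma$ plus the number of requests issued by the rule in earlier blocks. Let $mV_t$ be the number it has issued in the first $t$ slots of the current block, and put $X_t=\varphi k_tV_t$. If the adversary stops, spreading $k_t$ units evenly over $\mathcal N_j$ is feasible and collects at least $k_tV_t$. On the other hand, a request in slot $\tau$ gives the policy at most $(1-\varepsilon)\varphi k_\tau/m$. Thus
$$X_t\le R+\Gamma'+(1-\varepsilon)\sum_{\tau\le t}\varphi k_\tau(V_\tau-V_{\tau-1}).$$
Let $\delta_\tau=1-k_\tau/k_{\tau-1}$. By summation by parts, the last sum equals $X_t+\sum_{\tau\le t}\delta_\tau X_{\tau-1}$. Hence
$$\varepsilon X_t\le R+\Gamma'+\sum_{\tau\le t}\delta_\tau X_{\tau-1}.$$
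Since $\sum_\tau\delta_\tau\le\ln(k_0/k_{T_0})\le\ln U$, iterating gives
$$X_t\le\frac{R+\Gamma'}{\varepsilon}\prod_{\tau\le t}\Big(1+\frac{\delta_\tau}{\varepsilon}\Big)\le\frac{R+\Gamma'}{\varepsilon}\,U^{1/\varepsilon}.$$
Now $m\le2b$ and $k_t\ge b/\theta$, so $mV_t\le2\theta X_t/\varphi$. Each block therefore multiplies $R+\Gamma'$ by at most $3\theta U^{1/\varepsilon}/(\varphi\varepsilon)$. There are $J$ blocks and $U^J=e^D$, so the count remains at most $F$. ∎

The second lemma forces extra spending at the start, before rising floor prices can help the policy. It uses two published facts.

- If $X$ is binomial with success probability at most $1/2$ and mean $\bar n$, then $\Pr[X\ge(1+\zeta)\bar n]\ge e^{-9\zeta^2\bar n}$ whenever $0<\zeta\le1/2$ and $\zeta^2\bar n\ge3$ [19].
- When balls are thrown independently into bins, increasing functions of the loads of two different bins have nonpositive covariance [20].

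**Lemma 5.** Let $L$ be large, and let $\ln L\le R\le\ln^2L$. Put
$$\zeta=\frac{\ln L}{160R},\qquad t_0=\Big\lfloor\frac{\zeta T}{8J\theta}\Big\rfloor.$$
Suppose a policy has regret at most $R$ on all $L$-instances. Then there is a history of $t_0$ slots of the price schedule with $n_0=O(\sqrt L\ln^3L)$ and $\Gamma=O(\ln^3L)$. In each of its idle slots, the policy pays more than $(1+\zeta/4)\theta b$.

*Proof.* Let $\bar n=\lfloor\ln M/(18\zeta^2)\rfloor$. Then $\bar n\ge\ln M/(20\zeta^2)$ and $\bar n=O(\ln^3L)$, so $M\bar n\le L$.

Draw $M\bar n$ independent uniform files from $\mathcal N_0$. In each of the first $t_0$ slots, request the next drawn file if one remains and the policy leases at most $(1+\zeta/4)b$ at cache $1$. Otherwise stay idle.

Each draw is independent of the configuration that serves it, so $\mathbb E\,\Gamma\le(1+\zeta/4)b\bar n$. By Markov's inequality,
$$\Pr\big[\Gamma<(1+\zeta/2)b\bar n\big]\ge\zeta/5.$$

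Call a file *popular* if it is drawn at least $(1+\zeta)\bar n$ times. By the two facts above, the number of popular files has mean at least $\sqrt M\ge2m$, and variance at most its mean. By Chebyshev's inequality, it is below $m$ with probability at most $4/\sqrt M<\zeta/5$. So some outcome has at least $m$ popular files and $\Gamma<(1+\zeta/2)b\bar n$. Fix this outcome.

Suppose all the draws were requested, and stop after slot $t_0$. The benchmark can spread $k_{t_0}\ge b/(1+\zeta/8)$ units over $m$ popular files. It then collects at least $(1+3\zeta/4)b\bar n$. The regret would exceed
$$\frac{\zeta b\bar n}{4}\ge\frac{\ln M}{80\zeta}\ge R,$$
a contradiction. So the draws were never exhausted, and the policy leased more than $(1+\zeta/4)b$ at cache $1$ in every idle slot. ∎

*Proof of Theorem 3.* (a) If $R\le\ln^2L$, start from the history of Lemma 5. Otherwise start from the empty history and set $\zeta=0$. In both cases, $n_0=O(L/\Lambda^2)$ and $R+\Gamma=O(R\Lambda^3)$.

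Apply Lemma 4 with $\varphi=1$ and
$$\varepsilon=\frac{D}{\Lambda-(J+6)\ln\Lambda}.$$
Then $F=O(L/\Lambda^3)$, so the hypotheses of the lemma hold when $K_0$ is large. Sum the payments over the idle slots, using (11) and $k_t\le b$:
$$S_T\ge(1-\varepsilon)\lambda^\star B+\frac{\zeta\theta b\,t_0}{4}-O(1+n_0+F).$$
Dividing by $B=bT$ and using $T\ge L$ gives
$$\lambda\ge\lambda^\star-\frac\kappa\Lambda+\frac{\zeta^2}{32J}-O\Big(\frac{\ln\Lambda}{\Lambda^2}\Big).$$
This is the claim when $R\le\ln^2L$. For larger $R$ we have $\ln^2L/R^2\le\Lambda^{-2}$, and the missing term is absorbed by $K_3$.

(b) Set all prices to $1$. The policy can lease more than $2\lambda b$ units in fewer than half of the slots. The adversary issues its real requests in the other slots.

Let $a=\lceil4\lambda b\rceil+1$ and $h=\lfloor\log_aM\rfloor$. Start with $a^h$ *live* files of $\mathcal N_0$ and run $h$ stages. In a stage with $n$ live files, request $n/a$ distinct ones. Each time, choose the live file that is least stored at cache $1$, among those not yet requested in this stage. The requested files are the live files of the next stage.

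There are fewer than $M\le L/2$ requests in total, so all the stages finish. In each stage the policy collects at most
$$\frac na\cdot\frac{2\lambda b}{n-n/a}\le\frac12.$$
One file is requested in every stage, and the benchmark can afford it. The regret is at least $h/2=\Omega(\ln L)$. ∎

## 6 The Three Budget Regimes

Let $R^\star(\lambda)$ be the infimum of the values $R$ for which $(\lambda,R)$ is achievable.

> **Theorem 4.** Fix $J,\theta,b$ and $\lambda\ge1$. As $L\to\infty$, uniformly over $T,N\ge L$ and over topologies,
> $$R^\star(\lambda)=\begin{cases}\Theta(L)&\text{if }\lambda<\lambda^\star,\\\Theta(\ln^{3/2}L)&\text{if }\lambda=\lambda^\star,\\\Theta(\ln L)&\text{if }\lambda>\lambda^\star,\end{cases}$$
> with constants that may depend on $\lambda$. For small $\delta>0$ and all $L\ge L_0(\delta)$,
> $$R^\star(\lambda^\star-\delta)=L\exp\Big(-\frac\kappa\delta+O\Big(\ln\frac1\delta\Big)\Big).\tag{12}$$
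> Finally, let $L=T$ and require $S_T\le B$. The largest fraction of the benchmark's utility that can be guaranteed, up to an additive $o(T)$, is $1/\lambda^\star$.

*Proof.* The case $\lambda>\lambda^\star$ follows from Theorems 1 and 3(b).

For $\lambda=\lambda^\star$, take $R=x\ln^{3/2}L$ with $x$ fixed, so that $\Lambda\sim\ln L$. By Theorems 2 and 3(a), the smallest sufficient budget factor lies between
$$\lambda^\star+\frac{K_2x^{-2}-\kappa-o(1)}{\ln L}\qquad\text{and}\qquad\lambda^\star+\frac{K_1x^{-2}-\kappa+o(1)}{\ln L}.$$
It is above $\lambda^\star$ for small $x$ and below $\lambda^\star$ for large $x$.

For (12), take $R=Le^{-\Lambda}$ with $\Lambda=\kappa/\delta\pm K\ln(1/\delta)$. As $\delta\to0$,
$$\frac\kappa\Lambda=\delta\mp(1+o(1))\frac K\kappa\,\delta^2\ln\frac1\delta.$$
For a large constant $K$, the correction dominates the terms $\ln\Lambda/\Lambda^2$ in both theorems. The terms $\ln^2L/R^2$ vanish as $L\to\infty$. Hence $(\lambda^\star-\delta,R)$ is achievable for the smaller $\Lambda$ and not for the larger, which proves (12).

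By monotonicity, $R^\star(\lambda)=\Omega(L)$ for every $\lambda<\lambda^\star$. Always using $\tilde y_t$ costs at most $B$ and has regret at most $L$.

For the last claim, simulate the policy for $\lambda=\lambda^\star$ and divide its configurations by $\lambda^\star$. The spending is at most $B$. Since $f_t$ is concave and $f_t(0)=0$, at least a fraction $1/\lambda^\star$ of the utility is kept.

Conversely, suppose a fraction $\varphi$ is guaranteed with additive loss $R=o(T)$. Apply Lemma 4 to the empty history with a fixed $\varepsilon$, so that $F=o(T)$. By (11), $B\ge(1-\varepsilon)\varphi\lambda^\star B-o(T)$. Letting $T\to\infty$ and then $\varepsilon\to0$ gives $\varphi\le1/\lambda^\star$. ∎

**Discussion.** The threshold increases with $J$, from $\theta\ln\theta/(\theta-1)$ for one cache to $\theta$ in the limit. The generic factor $\theta$ is therefore never tight for a finite network.

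| Price ratio $\theta$ | $\lambda^\star$ for $J=1$ | $\lambda^\star$ for $J=3$ | Limit as $J\to\infty$ |
|---|---|---|---|
| 2 | 1.39 | 1.73 | 2 |
| 10 | 2.56 | 4.62 | 10 |

The accuracy of the recommender does not move the threshold, but it sets the scale of the regret on both sides. Below the threshold, always following the recommendations is optimal up to a constant factor. By (12), however, the advantage of learning grows exponentially in $1/\delta$ as the threshold is approached. The usual rate $\sqrt L$ appears only inside a vanishing window, at $\lambda=\lambda^\star-(2\kappa+o(1))/\ln L$.

## 7 Conclusions

The total-budget benchmark of elastic caching becomes learnable at an explicit level of overspending. That level depends only on the number of caches and the price range. At the threshold, the minimax regret is of order $\ln^{3/2}L$ in the number of wrong recommendations, and any larger budget factor makes it logarithmic.

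The constants $\lambda^\star$ and $\kappa$ are exact, but we have not optimized how the other constants depend on $J$, $\theta$ and $b$. The lower bounds use file-specific utilities and a library that grows with $L$, so fixed libraries may allow smaller regret. Near the threshold the policy is tuned to an upper bound on $L$, and it remains open whether the critical rate can be attained without one.

## References

[1] N. Mhaisen, G. Iosifidis, and D. Leith, "Online caching with no regret: Optimistic learning via recommendations," arXiv:2204.09345, 2022.

[2] G. Paschos, A. Destounis, L. Vigneri, and G. Iosifidis, "Learning to cache with no regrets," *IEEE INFOCOM*, 2019.

[3] R. Bhattacharjee, S. Banerjee, and A. Sinha, "Fundamental limits of online network-caching," arXiv:2003.14085, 2020.

[4] N. Mhaisen, A. Sinha, G. Paschos, and G. Iosifidis, "Optimistic no-regret algorithms for discrete caching," *Proc. ACM Meas. Anal. Comput. Syst.*, 2022.

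[5] S. Mannor, J. Tsitsiklis, and J. Y. Yu, "Online learning with sample path constraints," *J. Mach. Learn. Res.*, 2009.

[6] A. Sinha and R. Vaze, "Optimal algorithms for online convex optimization with adversarial constraints," *NeurIPS*, 2024.

[7] N. Liakopoulos, A. Destounis, G. Paschos, T. Spyropoulos, and P. Mertikopoulos, "Cautious regret minimization: Online optimization with long-term budget constraints," *ICML*, 2019.

[8] M. Braverman, J. Liu, J. Mao, J. Schneider, and E. Xue, "A new benchmark for online learning with budget-balancing constraints," arXiv:2503.14796, 2025.

[9] N. Immorlica, K. A. Sankararaman, R. Schapire, and A. Slivkins, "Adversarial bandits with knapsacks," *FOCS*, 2019.

[10] T. Kesselheim and S. Singla, "Online learning with vector costs and bandits with knapsacks," *COLT*, 2020.

[11] M. Castiglioni, A. Celli, and C. Kroer, "Online learning with knapsacks: The best of both worlds," *ICML*, 2022.

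[12] G. Fikioris and É. Tardos, "Approximately stationary bandits with knapsacks," arXiv:2302.14686, 2023.

[13] D. Sarkar, S. Mukhopadhyay, and A. Sinha, "Online learning for approximately-convex functions with long-term adversarial constraints," arXiv:2508.16992, 2025.

[14] S. Kakade, M. Kearns, Y. Mansour, and L. Ortiz, "Competitive algorithms for VWAP and limit order trading," *ACM EC*, 2004.

[15] N. Cesa-Bianchi, Y. Mansour, and G. Stoltz, "Improved second-order bounds for prediction with expert advice," *Machine Learning*, 2007.

[16] P. Gaillard, G. Stoltz, and T. van Erven, "A second-order bound with excess losses," *COLT*, 2014.

[17] W. Koolen and T. van Erven, "Second-order quantile methods for experts and combinatorial games," *COLT*, 2015.

[18] D. Sleator and R. Tarjan, "Amortized efficiency of list update and paging rules," *Commun. ACM*, 1985.

[19] P. Klein and N. Young, "On the number of iterations for Dantzig–Wolfe optimization and packing-covering approximation algorithms," *SIAM J. Comput.*, 2015.

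[20] D. Dubhashi and D. Ranjan, "Balls and bins: A study in negative dependence," *Random Structures & Algorithms*, 1998.
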